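# IST Meets Percolation: A Phase Transition in the Speed of Non-Isotropic TV Restoration from Missing Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**— The classical convergence factors of iterative shrinkage/thresholding (IST), and of its two-step version TwIST, depend on the smallest singular value of the observation operator. When pixels are missing, this value is zero. We ask what takes its place. We consider non-isotropic total variation with weight $\lambda$, exact denoising, and data and initial images in $[0,1]$. We show that IST comes within $\varepsilon$ of a minimizer, at every pixel, in $O(S(1/\lambda+\log(1/\varepsilon)))$ iterations, where $S$ is the area of the largest hole. For $\lambda\le1/32$ and $\varepsilon\le1/16$, this is the exact worst-case order for every mask made of aligned $2\times2$ blocks.

For fixed $\lambda$ and $\varepsilon$ in this range, a phase transition follows. If blocks of a fixed even side are lost from an $n\times n$ image independently with probability $p$, the worst-case iteration count jumps from $\Theta(\log n)$ to $\Theta(n^2)$ exactly at the site percolation threshold $p_c\approx0.593$. If single pixels are lost, the count is $\Theta(\log n)$ for $p<p_c$ and $\Theta(n^2)$ for $p$ close to 1; the range in between is left open.

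**Key Words:** Inverse problems, missing samples, total variation, iterative shrinkage/thresholding, convergence rate, percolation.

## I. INTRODUCTION

### A. Problem Formulation

Restoring an image from a subset of its pixels is one of the simplest linear inverse problems. Let $V=\{0,\dots,n-1\}^2$, with each pixel joined by an edge to its horizontal and vertical neighbors. Split $V$ into nonempty sets $O$ and $M$ of observed and missing pixels, and let $K$ be restriction to $O$. Given $y\in[0,1]^O$ and $\lambda>0$, the restored image is a minimizer of

$$f(x)=\tfrac12\|y-Kx\|_2^2+\lambda\Phi(x),\qquad \Phi(x)=\sum_{\text{edges }ij}|x_i-x_j|.\tag{1}$$

The regularizer $\Phi$ is the non-isotropic total variation (TV).

Bioucas-Dias and Figueiredo [1] express the speed of IST, and the tuning of TwIST, through a lower bound $\xi_1>0$ on the spectrum of $K^TK$. In their last experiment, 40% of the pixels are removed at random. No such bound then exists, and they note that their tuning parameter loses its spectral meaning. The algorithms nevertheless work well.

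This raises two questions. Which property of the mask replaces $\xi_1$? Is a loss of 40% different in kind from a much heavier one? The spectrum cannot tell, since it is $\{0,1\}$ for every mask.

### B. Previous Results

Convergence of IST does not require an injective operator [2], [3]. The general estimate for its objective error is $O(\|x_0-\hat x\|_2^2/t)$, where $\hat x$ is a minimizer [4]. Optimal black-box methods improve $1/t$ to $1/t^2$ [5], and their linearly convergent counterparts assume strong convexity [6].

Since $\Phi$ is polyhedral, error bounds give linear convergence on each instance [7], [8]. The rate involves Hoffman-type constants, whose dependence on the mask and image size is not evaluated there. Local rates can be computed after the active structure has been identified, under non-degeneracy conditions [9]. For random masks, the accuracy of TV reconstruction is studied in [10]. We know of no earlier result that determines the iteration count from the mask or connects it with percolation.

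### C. Contributions

We prove a global, pixelwise bound for IST in which $\xi_1$ is replaced by $1/(4S+1)$, where $S$ is the area of the largest connected set of missing pixels. The bound needs neither uniqueness nor non-degeneracy, and it does not involve the image size.

For small $\lambda$ and $\varepsilon$, we show that this bound is sharp, up to an absolute constant, for each mask made of aligned $2\times2$ blocks. On such masks, TwIST and its monotonic variant MTwIST, with the parameters recommended in [1], need at least order $\sqrt S$ iterations in the worst case. For random losses of even-sided blocks, these results locate the transition of IST exactly.

Single-pixel losses are harder, because isolated observations exert forces that cannot be canceled one at a time. When the loss probability is close to 1, we balance these forces along a tube of area proportional to $n^2$. Changing a bounded number of samples then changes the solution along the whole tube.

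The proofs use the standard comparison and level-set properties of TV [11], and the finite termination argument for proximal iterations with sharp minima [12]. The tube construction borrows the idea of an avalanche from the random-field Ising model [13].

### D. Summary of the Paper

Section II collects properties of the denoiser, and Section III describes the algorithms and their fixed points. Section IV contains the bounds for a given mask, and Section V treats random masks. Appendix A recalls facts from percolation. The remaining appendices contain the proofs.

## II. THE REGULARIZER AND DENOISING

Let $\Psi(z)=\arg\min_x\{\frac12\|x-z\|_2^2+\lambda\Phi(x)\}$. We assume that $\Psi$ is evaluated exactly, which is possible with parametric maximum flows [11].

A *flow* is an antisymmetric function $\varphi_{ij}=-\varphi_{ji}$ on the edges. The optimality condition says that $x=\Psi(z)$ if and only if some flow, called a *certificate*, satisfies

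$$z_i-x_i=\lambda\sum_{j\sim i}\varphi_{ij},\qquad|\varphi_{ij}|\le1,\qquad\varphi_{ij}=1\ \text{ if }x_i>x_j.\tag{2}$$

In particular, $\|\Psi(z)-z\|_\infty\le4\lambda$.

Write $\Phi'(x;d)$ for the one-sided directional derivative, and $1_D$ for the indicator of $D\subset V$. The numbers $\Phi'(x;\pm1_D)$ are integers. If $x_i-u_i>x_j-u_j$ on every edge with $i\in D$ and $j\notin D$, convexity of the absolute value gives

$$\Phi'(x;-1_D)+\Phi'(u;1_D)\le0.\tag{3}$$

The following consequence is standard.

**Proposition 1:** The map $\Psi$ preserves order and is non-expansive in $\ell^1$ and $\ell^\infty$.

*Proof:* Let $x=\Psi(z)$, $u=\Psi(z')$ and $D=\{x-u>c\}$. Optimality gives

$$\sum_D(x-z)\le\lambda\Phi'(x;-1_D),\qquad\sum_D(z'-u)\le\lambda\Phi'(u;1_D).\tag{4}$$

Adding these and using (3) yields $\sum_D(x-u)\le\sum_D(z-z')$. Hence $\sum_V(x-u-c)_+\le\sum_V(z-z'-c)_+$ for every $c$, which implies all three claims. ∎

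## III. ALGORITHMS AND SOLUTIONS

The IST iteration is $x_{t+1}=\Gamma(x_t)$, where

$$\Gamma(x)=\Psi\big(x+K^T(y-Kx)\big).$$

Thus $\Gamma$ overwrites the observed pixels with the data and then denoises. Its fixed points form the set $G$ of minimizers of $f$ [3]. TwIST and MTwIST have the form

$$x_{t+1}=(1-\alpha_t)x_{t-1}+(\alpha_t-\beta_t)x_t+\beta_t\Gamma(x_t),\qquad x_{-1}=x_0.\tag{5}$$

The choices recommended in [1] satisfy $1\le\alpha_t\le2$ and $0\le\beta_t\le4$.

By Proposition 1, $\Gamma$ preserves order and maps $[0,1]^V$ into itself. The orbit of the constant image 1 therefore decreases to a minimizer. Minimizers need not be unique, but they all agree on $O$, because the data term is strictly convex in $Kx$.

We measure the error pixelwise:

$$e(x)=\min_{\hat x\in G}\|x-\hat x\|_\infty.$$

This error never increases under IST. For given $\lambda$ and $\varepsilon\in(0,1)$, let $\tau(M)$ be the least $t$ such that IST achieves $e(x_t)\le\varepsilon$ for all $y\in[0,1]^O$ and $x_0\in[0,1]^V$.

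## IV. CONVERGENCE FOR A GIVEN MASK

### A. Upper Bound

A *hole* is a connected component of $M$. Let $S$ be the number of pixels in the largest hole.

**Theorem 1:** Let $\lambda>0$, $\xi=1/(4S+1)$ and $L=\lceil S/\lambda\rceil$. For all $y\in[0,1]^O$ and $x_0\in[0,1]^V$, IST satisfies

$$e(x_t)\le(1-\xi)^{t-2L}\qquad(t\ge2L).$$

Consequently, $\tau(M)\le2\lceil S/\lambda\rceil+\lceil(4S+1)\log(1/\varepsilon)\rceil$.

The two terms correspond to two kinds of flat region. A region that contains an observed pixel relaxes at a rate given by its proportion of observed pixels. A region inside a hole feels a force that is an integer multiple of $\lambda$, so it either rests or drifts with speed at least $\lambda/S$. The proof is in Appendix B.

### B. Lower Bound

A *cell* is a set $\{2I,2I+1\}\times\{2J,2J+1\}$, with $I,J$ integers.

**Theorem 2:** Let $\lambda\le1/32$ and $\varepsilon\le1/16$. Let $H$ be the union of the holes adjacent to some observed pixel. Suppose that $H$ is a nonempty union of cells, and put $h=|H|$.

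(i) We have $\tau(M)\ge\frac{h}{129}\left(\frac1\lambda+\log\frac1\varepsilon\right)$.

(ii) There are $y\in[0,1]^O$ and $x_0\in[0,1]^V$ with $e(x_0)=\lambda/2$ for which the following holds. Every iteration (5) with $1\le\alpha_t\le2$ and $0\le\beta_t\le4$ satisfies $e(x_t)\ge\lambda/4$ whenever $t(t+1)\le(h+1)/4$.

If $M$ is a union of cells, we may choose the observed pixel next to the largest hole. In this range of $\lambda$ and $\varepsilon$, the two theorems then give

$$\frac1{129}\le\frac{\tau(M)}{S\,(1/\lambda+\log(1/\varepsilon))}\le5.\tag{6}$$

Thus only the area of the largest hole matters. A scratch two pixels wide is as costly as a square of the same area, although each of its pixels touches an observed one. The data used in the proof (Appendix C) are samples of a periodic black-and-white texture, with one pixel set to gray.

## V. RANDOM MASKS

Divide $V$ into $b\times b$ blocks, and let each be missing independently with probability $p$. Let $p_c$ be the site percolation threshold of the square lattice.

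**Theorem 3:** Fix $0<\lambda\le1/32$, $0<\varepsilon\le1/16$ and $0<p<1$. Fix $b$, equal to 1 or even. The following hold with probability tending to 1 as $n\to\infty$ through multiples of $b$, with constants independent of $n$.

(i) If $p<p_c$, then $\tau(M)=\Theta(\log n)$.

(ii) If $b$ is even and $p>p_c$, then $\tau(M)=\Theta(n^2)$.

(iii) There is an absolute constant $p_0<1$ such that, if $b=1$ and $p>p_0$, then $\tau(M)=\Theta(n^2)$.

(iv) If $b=1$ and $p>p_c$, some $M'\subset M$ has $\tau(M')=\Omega(n)$.

A loss of 40% falls under (i). Under (ii), the two-step methods of Theorem 2 need $\Omega(n)$ iterations to halve the error in the worst case.

Part (iv) concerns an adversary who reveals additional pixels, as in semi-random models [14]. The upper bound in (i) survives such an adversary, since holes can only shrink. For single pixels, $p_c$ is therefore the exact threshold for logarithmic guarantees that tolerate additional observations.

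## VI. CONCLUDING REMARKS

For non-isotropic TV, the reciprocal of the largest hole area replaces the smallest eigenvalue in the convergence bound for IST. The replacement is sharp for masks made of cells. Operators with the same two eigenvalues can thus require logarithmically many iterations, or a number proportional to the number of pixels.

We have not determined $\tau(M)$ for independent single-pixel losses with $p_c\le p\le p_0$, and our $p_0$ is very close to 1. The lower bounds concern worst-case data and the stated iterations; they do not apply to direct maximum-flow solvers. Finally, the experiment in [1] uses isotropic TV, to which our comparison and integrality arguments do not extend.

## APPENDIX A: PERCOLATION

Declare the sites of $\mathbb Z^2$ open independently with probability $p$. The threshold satisfies $0.556<p_c<1$ [15], [17], and simulations give $p_c\approx0.593$. We use the following known results.

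**Theorem 4** ([15], [16]):

(i) If $p<p_c$, there is $c>0$ such that the open cluster of a given site has at least $s$ sites with probability at most $e^{-cs}$.

(ii) If $p>p_c$, there is $c>0$ such that, with probability tending to 1, an $n\times n$ square contains a connected open set of at least $cn^2$ sites. With probability tending to 1, it also contains an open left-to-right path that avoids its top and bottom rows.

## APPENDIX B: PROOF OF THEOREM 1

### B.1. The Observed Pixels

First let $x_0=1$, so that $x_t$ decreases to a minimizer $\bar x$. By order preservation, every minimizer bounded above by 1 is bounded above by $\bar x$. Put $r_t=\max_i(x_t-\bar x)_i$.

Suppose that $r_{t+1}>0$. Let $D$ be a connected component of the set where $x_{t+1}-\bar x=r_{t+1}$. Let $z$ equal $y$ on $O$ and $x_t$ on $M$. By (3) and (4),

$$\sum_D(x_{t+1}-z)\le-\lambda\Phi'(\bar x;1_D)=\sum_{D\cap O}(\bar x-y)-f'(\bar x;1_D).$$

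Since $x_t\le\bar x+r_t$, this implies

$$|D|\,r_{t+1}\le|D\cap M|\,r_t-f'(\bar x;1_D),\tag{7}$$

where $f'(\bar x;1_D)\ge0$ by optimality. There are two cases.

(a) *$D$ meets $O$.* Each missing pixel of $D$ lies in a hole adjacent to a pixel of $D\cap O$. Hence $|D\cap M|\le4S|D\cap O|$, and (7) gives $r_{t+1}\le(1-\xi)r_t$.

(b) *$D$ lies in a hole.* Then $f'(\bar x;1_D)$ is an integer multiple of $\lambda$. If it were zero, piecewise linearity would make $\bar x+\delta1_D$ a minimizer for small $\delta>0$. This minimizer would be at most 1, since $\bar x<x_{t+1}\le1$ on $D$, contradicting the maximality of $\bar x$. Thus (7) gives $r_{t+1}\le r_t-\lambda/S$.

Since $r_0\le1$, case (b) occurs at most $L$ times. Therefore $r_t\le(1-\xi)^{t-L}$ for $t\ge L$.

The same bound holds for the orbit of 0, by the symmetry $(x,y)\mapsto(1-x,1-y)$. Every orbit starting in $[0,1]^V$ lies between these two. If $g$ denotes the common restriction of the minimizers to $O$, then

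$$\|Kx_t-g\|_\infty\le(1-\xi)^{t-L}\qquad(t\ge L).\tag{8}$$

### B.2. The Holes

**Lemma 1:** Let $u_0\in[0,1]^V$ satisfy $Ku_0=g$, and define

$$u_{s+1}=\arg\min\{\tfrac12\|u-u_s\|_2^2+\lambda\Phi(u):Ku=g\}.$$

Then $u_L\in G$.

*Proof:* The set $G$ consists of the minimizers of $\Phi$ subject to $Ku=g$. Both this problem and the iteration separate over holes. On one hole, let $J$ be the sum of the edge terms touching it, and let $U=\arg\min J$.

Given $u$, let $u^*$ be its Euclidean projection on $U$, and put $d=u-u^*$. Decomposing each edge term into levels gives

$$J(u)-J(u^*)\ge J'(u^*;d)=\int_0^\infty\big[J'(u^*;1_{\{d>v\}})+J'(u^*;-1_{\{d<-v\}})\big]\,dv.$$

Both derivatives in the integrand are nonnegative integers. Neither vanishes when its level set is nonempty, since otherwise a small step in that direction would stay in $U$ and move closer to $u$. Hence

$$J(u)-\min J\ge\|d\|_\infty\ge\|d\|_2/\sqrt S.$$

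Let $\delta_s$ be the Euclidean distance from $u_s$ to $U$. Suppose that $\delta_{s+1}>0$. Let $u^*$ now be the projection of $u_{s+1}$, and put $\nu=(u_{s+1}-u^*)/\delta_{s+1}$. Since $u_s-u_{s+1}\in\lambda\,\partial J(u_{s+1})$, the last inequality gives $\langle u_s-u_{s+1},\nu\rangle\ge\lambda/\sqrt S$. The set $U$ lies in the half-space $\langle\,\cdot-u^*,\nu\rangle\le0$, so

$$\delta_s\ge\langle u_s-u^*,\nu\rangle\ge\delta_{s+1}+\lambda/\sqrt S.$$

Comparison with $\bar x$ gives $\delta_0\le\sqrt S$, and so $\delta_L=0$. ∎

### B.3. Conclusion

Fix $t_0\ge L$ and put $\eta=(1-\xi)^{t_0-L}$. Start the iteration of Lemma 1 with $u_0=x_{t_0}$ on $M$. We claim that $\|x_{t_0+s}-u_s\|_\infty\le\eta$ for all $s\ge0$.

For $s=0$, this follows from (8). Assume it for $s$, and let $D=\{x_{t_0+s+1}-u_{s+1}>\eta\}$. By (8), $D\subset M$, so $1_D$ is a feasible direction in the problem defining $u_{s+1}$. As in Proposition 1,

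$$\sum_D(x_{t_0+s+1}-u_{s+1})\le\sum_D(x_{t_0+s}-u_s)\le\eta|D|.$$

Thus $D$ is empty. The opposite bound is symmetric. Taking $s=L$ proves the theorem. ∎

## APPENDIX C: PROOF OF THEOREM 2

### C.1. A Texture That Makes the Holes Rigid

Let $o$ be the observed pixel in the statement. Label the pixel $(i,j)$ by

$$\sigma(i,j)=\pm(-1)^{i+j+\lfloor i/2\rfloor},$$

with the overall sign chosen so that $\sigma(o)=-1$. Set $y_o=1/2$, and $y=(1+\sigma)/2$ on the rest of $O$.

The labels of the eight outside neighbors of any cell alternate around it. Each side of a cell of $H$ faces another such cell, the image border, or two observed pixels. In the last case, send one unit of flow from the positive neighbor into the cell, along that side, and out to the negative neighbor.

Within a cell, all these units travel in the same rotational sense. Add a circulation of $1/2$ in the opposite sense. The resulting flow $\varphi$ has three properties:

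- Its divergence is zero on $H$.
- It satisfies $|\varphi|\le1/2$ on edges inside $H$.
- It satisfies $\varphi_{ji}=\sigma(j)$ whenever $j\in O$ is adjacent to $i\in H$.

By (2), $\|g-y\|_\infty\le1/8$, so $c:=g_o\in[3/8,5/8]$. If $Kx=g$, summing over the edges that touch $H$ gives

$$\sum|x_i-x_j|\ge\sum\varphi_{ij}(x_i-x_j).$$

The right side does not depend on the values of $x$ on $H$. Equality holds when $x=c$ on $H$. Conversely, equality forces $x$ to be constant on each hole of $H$, and at least $c$ next to $o$. Hence **every minimizer is at least $c$ on $H$**, and some minimizer $u\in[0,1]^V$ equals $c$ there.

Take a certificate for $u=\Gamma(u)$. It agrees with $\varphi$ on edges from $H$ to observed pixels other than $o$. Its net flow out of $H$ is zero, so it also equals 1 on every edge from $H$ to $o$. We may therefore replace it by $\varphi$ inside $H$.

### C.2. The Slow Mode

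Suppose that $x=u-r1_H$ on $M$, with $0\le r\le\lambda/2$. We claim that

$$\Gamma(x)=u-\frac{h}{h+1}\,r\,1_{H\cup\{o\}}.\tag{9}$$

Modify the certificate by sending $r/(\lambda(h+1))$ units from $o$ to each pixel of $H$, along a spanning tree of $H\cup\{o\}$. This gives the divergence required by (2).

No edge changes by more than $1/2$. On the edges from $o$ into $H$, the change opposes the existing unit flow. All capacities are therefore respected. Edges leaving $H\cup\{o\}$ end at observed pixels with values at most $1/8$ or at least $7/8$, so their signs are unchanged. This proves (9).

Starting from $x_0=u-(\lambda/2)1_H$, we obtain $e(x_t)\ge(\lambda/2)(1+1/h)^{-t}$. Hence

$$\tau(M)\ge h\log\frac{\lambda}{2\varepsilon}.\tag{10}$$

### C.3. Proof of Theorem 2 (i)

Now start from $x_0=u-\frac18 1_H$. By Proposition 1, $u-1/8\le x_t\le u$, so the values on $H$ stay in $[1/4,5/8]$.

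The certificate of each step thus agrees with $\varphi$ on all edges leaving $H$, except those ending at $o$. There are at most two such edges, because the cell containing $o$ is disjoint from $H$. Summing (2) over $H$ shows that $\sum_Hx_t$ grows by at most $4\lambda$ per step.

It follows that $e(x_t)\ge1/8-4\lambda t/h$, and so $\tau(M)\ge h/(64\lambda)$. Using (10) and $\log(2/\lambda)\le1/\lambda$,

$$h\Big(\frac1\lambda+\log\frac1\varepsilon\Big)\le\frac{2h}\lambda+h\log\frac\lambda{2\varepsilon}\le129\,\tau(M).\qquad∎$$

### C.4. Proof of Theorem 2 (ii)

Start from $u-r_01_H$, with $r_0=\lambda/2$. By (9), as long as $0\le r_t\le r_0$, iteration (5) keeps the form $x_t=u-r_t1_H$ on $M$, with

$$r_t-r_{t+1}=(\alpha_t-1)(r_{t-1}-r_t)+\frac{\beta_tr_t}{h+1}.$$

Induction gives $0\le r_t-r_{t+1}\le4(t+1)r_0/(h+1)$. Throughout the stated range of $t$, therefore,

$$e(x_t)\ge r_t\ge r_0\Big(1-\frac{2t(t+1)}{h+1}\Big)\ge\frac\lambda4.\qquad∎$$

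## APPENDIX D: PROOF OF THEOREM 3

All $O(n^2)$ bounds follow from Theorem 1. Subsection D.1 proves (i) and (ii). Subsection D.2 gives a criterion for slow convergence, which is applied to (iv) in D.3 and to (iii) in D.4–D.6.

### D.1. Proof of Theorem 3 (i) and (ii)

For $p<p_c$, Theorem 4 (i) and a union bound give $S=O(\log n)$. Theorem 1 then gives the upper bound.

For the lower bound, consider a row of $j$ missing cells surrounded by an observed frame one cell thick. (For even $b$, use blocks in place of cells.) At a given position, this pattern has probability at least $e^{-Cj}$. Take $j=\lfloor(\log n)/(2C)\rfloor$. For large $n$ there are at least $n$ disjoint positions, so the pattern occurs with probability tending to 1. Theorem 2 then applies.

Part (ii) follows from Theorem 4 (ii) and (6). ∎

### D.2. Large Responses Are Slow

Let $P(B)=\Phi(1_B)$ be the number of boundary edges of $B$. For binary data $y$, call $B$ *optimal* if it minimizes $P$ subject to $B\cap O=\{y=1\}$.

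**Lemma 2:** Let $\lambda\le1/32$ and $\varepsilon\le1/16$. Let binary data $y\le y'$ differ at $d\ge1$ pixels. Suppose that $A'\setminus A$ contains at least $N$ missing pixels whenever $A$ is optimal for $y$ and $A'$ is optimal for $y'$. Then $\tau(M)\ge N/(32\lambda d)$.

*Proof:* If $\hat x$ is a minimizer for binary data and $1/8<v<7/8$, then $\{\hat x>v\}$ is optimal. Indeed, this set agrees with the data, and its perimeter equals the outflow of the certificate of $\hat x$. The certificate has no divergence on $M$. Every competing set therefore has the same outflow, which is at most its perimeter.

Let $x_0\in[0,1]^V$ be a minimizer for $y'$, and run IST with data $y$. Proposition 1 gives $\|x_1-x_0\|_1\le d$. Each of the $d$ altered pixels moves by at least $1-8\lambda$, so $\sum_M|x_1-x_0|\le8\lambda d$. By Proposition 1 again, $\sum_M|x_{t+1}-x_t|$ does not increase. Hence

$$\sum_M|x_t-x_0|\le8\lambda dt.$$

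Suppose that $x_t$ is within $\varepsilon$ of a minimizer $\hat x$. At least $N$ missing pixels have $x_0>3/4$ and $\hat x\le1/4$. Each of them has moved by at least $1/4$, which gives the bound. ∎

### D.3. Proof of Theorem 3 (iv)

Take a shortest missing left-to-right path that avoids the top and bottom rows. It has at least $n$ pixels, only consecutive pixels are adjacent, and only its ends lie on the image border. Let $M'$ be this path without its ends.

The path separates the image into two sides. Give the off-path pixel $(i,j)$ the label $(-1)^i$ on one side and $-(-1)^i$ on the other. Use data 1 for positive labels and 0 for negative ones.

Each pixel of $M'$ has two off-path neighbors. Where the path is straight, they lie on opposite sides and have the same column parity. Where it turns, they lie on the same side and have opposite column parities. Their labels are opposite in both cases.

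Up to a constant, the perimeter is therefore the number of changes along the path. If both ends have data 0, the optimal set avoids $M'$. If both have data 1, it contains $M'$. Lemma 2 applies with $d=2$ and $N=n-2$. ∎

### D.4. Sparse Observations Imitate a Uniform Field

Let $q=1-p$ be small, and put

$$k=\lceil q^{-1/14}\rceil,\qquad w=k^{15}.$$

Then $1\le qk^{14}\le2$. Below, $o(w)$ denotes a quantity of magnitude at most $Cw/\sqrt k$, with $C$ an absolute constant.

Encode binary data by labels $\sigma=2y-1$. Define the *charge* and *energy* of $B\subset V$ by

$$\chi(B)=4\sum_{i\in B\cap O}\sigma_i,\qquad E(B)=P(B)-\chi(B).$$

Correcting a pixel that disagrees with its label raises $\chi$ by 4 and $P$ by at most 4. Thus optimal sets minimize $E$ among all subsets of $V$.

Divide the image into *boxes* of side $w$, ignoring incomplete ones. Divide each box into $k^{14}$ *patches* of side $k^8$. A patch is *regular* if:

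- it has between $k$ and $3k^2$ observed pixels;
- no two of them share a row or column;
- none lies in the $k^4$ outermost rows or columns on any side.

The mean number of observed pixels in a patch lies in $[k^2,2k^2]$, so the first condition fails with exponentially small probability. The other two fail with probabilities $O(q^2k^{24})$ and $O(qk^{12})$. A patch is thus irregular with probability $O(k^{-2})$.

Give an irregular patch a *weight* equal to $k$ plus its number of observed pixels, and give a regular patch weight zero. The preceding estimate and the binomial tail bound show that the expected weight of a patch is $O(1)$.

A box is *good* if its total weight is at most $w/\sqrt k$ and each of its rows and columns contains an observed pixel. By Markov's inequality, this fails with probability at most $O(k^{-1/2})+2we^{-k}$, which tends to 0.

For $a\in[1,4]$, a labeling of a good box has *level* $a$ if the labels in each regular patch sum to within 1 of $ak/4$, and all other labels are $-1$. Such labelings exist, because a regular patch has at least $k$ observed pixels. We can raise the level continuously from 1 to 4 by switching labels from $-1$ to $1$, one at a time.

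We will repeatedly use the following elementary fact.

**(F)** Making a segment of a binary row or column constant, with a value that already occurs in the segment, does not increase the number of changes in that row or column.

**Lemma 3:** Let $Q$ be a good box of level $a$ that does not touch the image border. Then $\chi(Q)=aw+o(w)$. Moreover, any $B$ can be modified inside $Q$, by a rule depending on $B$ only through $B\cap Q$, into a set $B^\circ$ with

$$E(B^\circ)\le E(B),\qquad\chi(B^\circ\cap Q)=\frac aw|B^\circ\cap Q|+o(w).\tag{11}$$

*Proof:* The box has at most $4kw$ observed pixels. If $B$ has at least $20kw$ boundary edges inside $Q$, empty the box. The energy changes by at most $-20kw+4w+16kw\le0$, and (11) holds.

Otherwise, call a patch *busy* if it contains at least $k^4$ boundary edges. There are at most $20w/k^3$ busy patches.

Consider a regular patch that is not busy. On each of its four sides, one of the $k^4$ outermost lines is constant. Constant rows and constant columns intersect, so they all have the same value $s$. Set the whole patch to $s$.

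By (F), no row or column gains changes. If an observed pixel is altered, its row and its column each contained the pattern $s,1-s,s$, and each loses at least two changes. Different observed pixels use different lines. These savings pay for the change in charge, so the energy does not increase.

Treat all such patches in this way. The difference between the charge and $a/w$ times the area is then:

- at most 4 on each treated patch;
- $O(k^2)$ on each busy regular patch;
- at most four times the weight on each irregular patch.

The total is $o(w)$. Applying the same count to $B=Q$ gives the first claim. ∎

### D.5. The Tube

Group the boxes into $8\times8$ squares, and call a square open if all its boxes are good. These events are independent, and their probability exceeds $p_c$ when $q$ is small. By Theorem 4 (ii), with probability tending to 1 there is a connected family of $\Omega(n^2)$ open squares.

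Split each square of this family into four $4\times4$ quarters. There is a path through adjacent quarters that visits each exactly once. To obtain it, take the four-cycle in each square and merge these cycles along a spanning tree, replacing two facing edges by the two edges between them [18].

Mark the box in position $(2,2)$ of each quarter, counting from 1. Join successive marked boxes by straight lines of boxes. This gives a *tube*

$$T=Q_1\cup\dots\cup Q_{2N+1},\qquad N=\Omega(n^2).$$

Only consecutive boxes of $T$ share a side. The tube avoids the image border, and every box in it or sharing a side with it is good.

Call the odd-numbered boxes *joints* and the even-numbered boxes *links*. The tube is straight at each link. Give every link level 2, and give all observed pixels outside $T$ the label $-1$. The levels of the joints are chosen in D.6.

For every $B$,

$$E(B\cap T)\le E(B).\tag{12}$$

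To see this, consider a maximal segment of a row or column outside $T$. By (F), emptying it adds changes only if it lies entirely in $B$ and abuts $T$, and then it adds at most two. Such a segment crosses a good box, so it contains a negative observed pixel. Removing that pixel from $B$ raises the charge by 4, which pays for both its row and its column.

**Lemma 4:** Let $B\subset T$.

(i) Any link can be filled or emptied while increasing $E$ by at most $o(w)$. The resulting value, called the *state* of the link, depends on $B$ only through its intersection with that link.

(ii) A joint can be filled or emptied at a cost of at most $o(w)$, provided that $B$ is constant on each adjacent link.

*Proof:* Let $Q$ be the box. After applying Lemma 3, it suffices to make $B$ constant on $Q$ without increasing $P(B)-a|B\cap Q|/w$.

(i) Suppose that the link is horizontal, so that the pixels just above and below it are outside $B$. Here $a=2$.

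If every column of $Q$ meets $B$, fill $Q$. No column gains changes. By (F), only previously empty rows can gain changes, at most two each. Each such row adds $w$ pixels, which pays for them.

If some column misses $B$, empty $Q$. No row gains changes. The columns lose at least $2|B\cap Q|/w$ changes in total, which pays for the lost area.

(ii) Let $j\le2$ be the number of adjacent full links, and put $\theta=|B\cap Q|/w^2$. At least $\theta w$ rows and $\theta w$ columns of $Q$ meet $B$. We bound the number of boundary edges touching $Q$.

- If $j=0$, each line meeting $B$ has at least two changes, giving $4\theta w$.
- If $j=1$, all $w$ lines running into the full link have a change. Each transverse line meeting $B$ has at least two. This gives $w+2\theta w$.
- If $j=2$ and the tube turns, every row and column has a change, giving $2w$.
- If $j=2$ and the tube is straight, either all transverse lines meet $B$, or one misses $B$ and all longitudinal lines have at least two changes. Again we get $2w$.

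In each case the bound equals $(1-\theta)jw+\theta(4-j)w$. This is the linear interpolation between the values for the empty and full boxes. The area term is also linear in $\theta$, so one of these two choices is no worse than $B$. ∎

### D.6. Proof of Theorem 3 (iii)

Let $T_j=Q_1\cup\dots\cup Q_{2j}$. For $1\le j\le N$ and $s\in\{0,1\}$, define

$$F_j(s)=\min\{E(B)-sw:\ B\subset T_j,\ 1_B=s\text{ on }Q_{2j}\}.$$

Subtracting $sw$ removes the contribution of the exit side of $Q_{2j}$. If $B\subset T$ has the constant value $s$ on $Q_{2j}$, then $E(B)$ equals $E(B\cap T_j)-sw$ plus terms depending only on $s$ and $B\setminus T_j$.

For $j\ge2$, let $a$ be the level of $Q_{2j-1}$. Then

$$F_j(s)=\min_{s',s''\in\{0,1\}}\Big\{F_{j-1}(s')+w\big(|s'-s''|+|s''-s|+(2-a)s''\big)\Big\}+o(w).\tag{13}$$

The upper bound follows by appending two constant boxes to a minimizing set for $F_{j-1}(s')$. The lower bound follows by applying Lemma 4 to $Q_{2j-2}$ and then to $Q_{2j-1}$.

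*Choice of levels.* Put $\Delta_j=F_j(1)-F_j(0)$. We choose the labels of the first $N$ joints successively so that

$$|\Delta_j|\le8\qquad(1\le j\le N).\tag{14}$$

The first joint has three sides facing the outside of $T$. For its level $a\in[2,4]$, Lemma 4 gives

$$F_1(s)=w\min_{s''}\{|s''-s|+(3-a)s''\}+o(w)=(3-a)sw+o(w).\tag{15}$$

Thus $\Delta_1$ changes sign as $a$ rises from 2 to 4. Switching one label lowers each $F_1(s)$ by an amount between 0 and 8. Some labeling along the way therefore satisfies (14).

Suppose that (14) holds at $j-1$. For $a\in[1,3]$, (13) becomes

$$F_j(s)=F_{j-1}(0)+(2-a)sw+o(w).$$

The same argument yields (14) at $j$, with a level satisfying $(2-a)w=o(w)$. In particular,

$$F_j(s)=F_{j-1}(s')+o(w)\quad\text{for all }s,s'.\tag{16}$$

The errors do not accumulate, because (14) is restored for the exact minima at every step.

*All links have the same state.* Let $B$ minimize $E$, whatever the level of the last joint. By (12), we may replace $B$ by $B\cap T$, which has the same states.

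Suppose that $Q_{2j-2}$ and $Q_{2j}$ have different states $s'$ and $s$. Apply Lemma 4 to both links and then to the joint between them. The resulting set $\tilde B$ has $E(\tilde B)\le E(B)+o(w)$. By (16),

$$E(\tilde B\cap T_j)-sw\ge F_{j-1}(s')+w+o(w)=F_j(s)+w+o(w).$$

Replacing $\tilde B\cap T_j$ by a minimizing set for $F_j(s)$ saves $w+o(w)$. For large $k$, this contradicts the minimality of $B$.

*The last joint selects the state.* Give $Q_{2N+1}$ level $a\in[2,4]$. By Lemma 4 and the calculation in (15), a subset of $T$ whose last link has state $s$ has energy at least

$$F_N(s)+(3-a)sw+o(w).$$

For either $s$, this value is attained up to $o(w)$, by appending a constant joint to a minimizing set for $F_N(s)$. By (14), all minimizers have common state 0 when $a=2$, and common state 1 when $a=4$.

Let $y\le y'$ be the data for these two levels. They differ only in the last joint, hence at no more than $w^2$ pixels. Let $A$ and $A'$ be optimal for $y$ and $y'$, respectively. The set $A\cap A'$ agrees with $y$, the set $A\cup A'$ agrees with $y'$, and

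$$P(A\cap A')+P(A\cup A')\le P(A)+P(A').$$

Hence $A\cap A'$ is optimal for $y$. It has state 0 in every link, whereas $A'$ has state 1. Each link therefore contains a pixel of $A'\setminus A$. This pixel is missing, because $y=y'$ on the links.

Lemma 2 now gives $\tau(M)\ge N/(32\lambda w^2)$. Since $w$ depends only on $p$, this is $\Omega(n^2)$. ∎

## REFERENCES

[1] J. Bioucas-Dias and M. Figueiredo, "A new TwIST: Two-step iterative shrinkage/thresholding algorithms for image restoration," *IEEE Trans. Image Process.*, vol. 16, 2007.

[2] I. Daubechies, M. Defrise, and C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Comm. Pure Appl. Math.*, vol. 57, 2004.

[3] P. Combettes and V. Wajs, "Signal recovery by proximal forward-backward splitting," *Multiscale Model. Simul.*, vol. 4, 2005.

[4] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

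[5] U. Jang, S. Das Gupta, and E. Ryu, "Computer-assisted design of accelerated composite optimization methods: OptISTA," arXiv:2305.15704.

[6] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929.

[7] Z.-Q. Luo and P. Tseng, "On the linear convergence of descent methods for convex essentially smooth minimization," *SIAM J. Control Optim.*, vol. 30, 1992.

[8] D. Drusvyatskiy and A. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," *Math. Oper. Res.*, vol. 43, 2018.

[9] J. Liang, J. Fadili, and G. Peyré, "Activity identification and local linear convergence of forward-backward-type methods," *SIAM J. Optim.*, vol. 27, 2017.

[10] J.-F. Cai, J. K. Choi, and K. Wei, "Approximation theory of total variation minimization for data completion," arXiv:2207.07473.

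[11] A. Chambolle and J. Darbon, "On total variation minimization and surface evolution using parametric maximum flows," *Int. J. Comput. Vis.*, vol. 84, 2009.

[12] M. Ferris, "Finite termination of the proximal point algorithm," *Math. Program.*, vol. 50, 1991.

[13] J. Sethna *et al.*, "Hysteresis and hierarchies: Dynamics of disorder-driven first-order phase transformations," *Phys. Rev. Lett.*, vol. 70, 1993.

[14] A. Blum and J. Spencer, "Coloring random and semi-random k-colorable graphs," *J. Algorithms*, vol. 19, 1995.

[15] H. Kesten, *Percolation Theory for Mathematicians*. Birkhäuser, 1982.

[16] M. Penrose and A. Pisztora, "Large deviations for discrete and continuous percolation," *Adv. Appl. Probab.*, vol. 28, 1996.

[17] J. van den Berg and A. Ermakov, "A new lower bound for the critical probability of site percolation on the square lattice," *Random Structures Algorithms*, vol. 8, 1996.

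[18] Y. Gabriely and E. Rimon, "Spanning-tree based coverage of continuous areas by a mobile robot," *Ann. Math. Artif. Intell.*, vol. 31, 2001.
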